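# Overestimating the Blur: Optimal Blind Restoration of Piecewise Constant Images by One Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blind image restoration is usually posed as a nonconvex problem in the image and the blur. We show that, for piecewise constant images, the optimal worst-case accuracy is reached by one convex problem in which the blur does not appear. The problem is total variation deblurring with a fixed kernel that is deliberately too wide. The images have $C^2$ edges and jumps bounded from below, and they may have corners and junctions. The unknown blur is centrally symmetric, has radius at most $w$, and may vary slowly in space. For noise of $L^2$ norm $\delta$, the squared error is $O(w^2\log^3(1/w)+\delta\sqrt w+\delta^2)$, and the logarithm is absent when all edges are smooth. Up to this logarithm, no method has a better bound over this class, even if it is given the blur and the noise level. In contrast, total variation deblurring with the true kernel can be worse by a power of $w$ for every regularization parameter fixed in advance. For a known blur of any order at least $1/2$ and white noise, the same method attains the minimax rate up to logarithms in every dimension $d\ge2$.

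**Keywords.** Image restoration, blind deblurring, total variation, nonconvex regularization, smoothing function, minimax rate

**AMS subject classification.** 94A08, 65J20, 49Q20, 62G05

## 1 Introduction

In image restoration one wishes to recover an image $f$ from a blurred and noisy observation

$$b=Af+\eta. \tag{1.1}$$

Here $A$ is the blurring operator and $\eta$ is the noise. We regard images as functions on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge2$, with values in $[0,1]$. A standard approach is to solve

$$\min_u\ \|Au-b\|^2+\beta\Phi(u), \tag{1.2}$$

where $\Phi$ is the total variation $\mathrm{TV}$ [21] or is built from a nonconvex potential function.

Nonconvex potentials are used to obtain sharp edges. Nikolova et al. [16] split such a potential into a multiple of $|t|$ and a smooth term, and applied a continuation method. Chen and Zhou [9] smoothed $|t|$ by convolution and developed a conjugate gradient method for finding Clarke stationary points. Stationarity does not bound the distance from the result to $f$. Indeed, in the experiments of [9], the method with the lower objective value has the larger restoration error.

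Error bounds are mostly available when $A$ is known. Candès and Donoho [5] proved that curvelet thresholding is nearly minimax for planar images with $C^2$ edges and Radon data. For a blur of order $\alpha$ and white noise of level $\varepsilon$, thresholding in such frames gives a squared error of about $\varepsilon^{4/(3+4\alpha)}$, see [5, 18]. Goldenshluger and Zeevi [13] treated a single convex boundary, and del Álamo and Munk [11] treated balls of functions of bounded variation. The edges of total variation solutions were studied through dual certificates in [7, 10].

When $A$ is unknown, one commonly minimizes (1.2) over both $u$ and $A$ [8]. This problem is nonconvex, and its minimizers tend to favor the explanation that there is no blur [14, 19]. Convex programs with recovery guarantees are known under random subspace models [1]. Shock filters [17] and jump regression [20] sharpen edges without estimating the kernel. Calculations for model edges [3] suggest that a symmetric blur of radius $w$ displaces a curved edge by only about $w^2$. We are not aware of a variational method that is proved to reach this accuracy for an unknown blur.

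The aim of this paper is to give one. Let $K$ be convolution with a fixed smooth kernel of radius $\ell=C_0w$, where $C_0$ is a sufficiently large constant. We solve

$$\min_{0\le u\le1}\ F(u):=\|Ku-b\|^2+4\ell\,\mathrm{TV}(u). \tag{1.3}$$

Neither $A$ nor the noise level enters (1.3). For the piecewise constant images and symmetric blurs specified in Section 2, we prove the following.

(i) If $\|\eta\|\le\delta$, every minimizer of (1.3) satisfies

$$\|u-f\|^2\le C\big(w^2\log^3(1/w)+\delta\sqrt w+\delta^2\big). \tag{1.4}$$

For comparison, the squared error of the blurred image itself is in general of order $w$.

(ii) For $\delta\le1$, the bound (1.4) is optimal up to the logarithm, even among methods that know $A$ and $\delta$.

(iii) Using the true blur can be worse. For a smooth kernel and $\delta=w$, model (1.2) with $\Phi=\mathrm{TV}$ has worst-case squared error at least $cw^{5/4}$ for every fixed $\beta$, while (1.4) gives $Cw^{3/2}$.

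(iv) For a known blur of order $\alpha\ge1/2$ and white noise, (1.3) applied to $A^{-1}b$ attains the minimax rate $\varepsilon^{4/(d+2+2\alpha)}$ up to logarithms. For $d=2$ and $\alpha>1/2$ this is faster than the frame bounds quoted above, although those bounds also allow smooth shading.

Problem (1.3) is a nonconvex regularization model in disguise. Suppose that $K=B^2$ for a symmetric convolution $B$, and let $k_\ell$ be the kernel of $K$. Up to a constant, $F(u)$ equals

$$\|B(u-b)\|^2+4\ell\,\mathrm{TV}(u)-\frac12\iint k_\ell(x-y)\big(Bu(x)-Bu(y)\big)^2\,dx\,dy .$$

The regularizer is a nonsmooth convex term plus a smooth concave term, as in [9, 16]. The idea of limiting a concave term so that the objective stays convex goes back to [4, 15], and a related concave energy underlies threshold dynamics [12]. Here the concave term produces a dual certificate with a quadratic peak on every edge, whatever the true kernel is. Quadratic peaks play a similar role for point sources in [6]. We combine the certificate with Stampacchia's truncation method [22] and exponential weights.

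Section 2 describes the method and constructs the certificate, first for straight edges and then for curved ones. Section 3 proves (i), and Section 4 proves (ii)–(iv).

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. We set $\mathrm{TV}(u)=|Du|(\mathbb T)$ and use the coarea formula, traces and slicing of $BV$ functions as in [2]. Unless stated otherwise, positive constants $c,C$ depend only on $d$ and on the number $M$ and kernel $k$ introduced below. The notation $a\lesssim b$ means $a\le Cb$.

## 2 Method description

Fix $M\ge10$. We consider the following images.

**Assumption A.** The image $f:\mathbb T\to[0,1]$ is locally constant outside a closed set $\Gamma$. There is a closed set $\Sigma\subset\Gamma$, possibly empty, such that the following hold with $r(x)=\min\{1,\operatorname{dist}(x,\Sigma)\}$.

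(i) For $0<t\le1$, the set $\{r\le t\}$ has volume at most $Mt^2$, and $\mathcal H(\Gamma\cap\{r\le t\})\le Mt$.

(ii) For each $p\in\Gamma\setminus\Sigma$ there is a $C^2$ function $\sigma$ on the ball $B(p,r(p)/M)$ with

$$|\sigma|=\operatorname{dist}(\cdot,\Gamma),\qquad|\nabla\sigma|=1,\qquad|\nabla^2\sigma|\le M/r(p).$$

On this ball $f=c_p+J_p\mathbf 1_{\{\sigma>0\}}$, where $c_p$ and $J_p\ge1/M$ are constants.

The set $\Gamma$ consists of the edges, and $\Sigma$ of the corners and junctions. For example, Assumption A holds with some $M$ for a planar image whose edges are finitely many $C^2$ arcs meeting at nonzero angles. It also holds for a finite polyhedral partition in any dimension.

**Assumption B.** The blur has the form $Af(x)=\mathbb E\,f(x-Y(x))$. Here $Y$ is a random vector field with $|Y|\le w$ and Lipschitz constant at most $Mw$. For each $x$, the vectors $Y(x)$ and $-Y(x)$ have the same distribution.

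If $Y$ does not depend on $x$, then $A$ is convolution with an arbitrary symmetric probability measure on the ball of radius $w$. This includes truncated Gaussian, out-of-focus and centered linear motion blur. Assumption B also lets the size and direction of the blur change across the image. Invertibility of $A$ is not assumed.

Fix a nonnegative, radial, radially nonincreasing function $k\in C^\infty(\mathbb R^d)$ with integral one and support in the unit ball. Let $K$ be convolution with $k_\ell=\ell^{-d}k(\cdot/\ell)$. The constant $C_0\ge1$ below depends only on $k$ and is fixed in Lemma 2.1.

**Algorithm 2.1.**

**Step 0.** Choose $\ell\in(0,1/4]$ with $\ell\ge C_0w$.

**Step 1.** Compute $u:\mathbb T\to[0,1]$ whose objective value in (1.3) is within $\ell^6$ of the minimum.

**Remark 2.1** Apart from the constant $\|b\|^2$, which may be dropped, $F$ depends on the data only through the smooth function $Kb$. Hence $b$ may be a distribution. A minimizer exists by compactness in $BV$.

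**Remark 2.2** The tolerance in Step 1 permits smoothing. Replacing $|\cdot|$ in the total variation by the Huber function $s_\mu$ of [9] changes $F$ by at most $\ell\mu$. It therefore suffices to take $\mu=\ell^5/2$ and to minimize the smoothed objective to accuracy $\ell^6/2$. Both objectives are convex, so the starting point plays no role.

### 2.1 Straight edges

Let $q$ be the one-dimensional marginal density of $k$. It is smooth, even, nonincreasing on $[0,\infty)$ and supported in $[-1,1]$. Let $\xi,\xi'$ be independent with density $q$, and let $\zeta$ be a symmetric random variable independent of them. Define

$$Z(t)=\tfrac12\big(\mathbb E|t-\xi-\xi'|-\mathbb E|t-\xi-\zeta|\big). \tag{2.1}$$

Thus $2Z$ is the difference of two convolution smoothings of $|t|$ of the kind used in [9]. It is smooth and even, and

$$Z'(t)=\mathbb P(\xi+\xi'<t)-\mathbb P(\xi+\zeta<t). \tag{2.2}$$

Consider a straight edge $f=c+J\mathbf 1_{\{x\cdot n>0\}}$ with $|n|=1$, and a displacement $Y$ that does not depend on $x$. With $\zeta=Y\cdot n/\ell$, equation (2.2) gives

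$$K^2f(x)-KAf(x)=JZ'(x\cdot n/\ell). \tag{2.3}$$

The next lemma is where the overestimate of the blur is used.

**Lemma 2.1.** *There are $C_0\ge1$ and $c>0$, depending only on $k$, such that the following holds if $|\zeta|\le1/C_0$. We have $|Z|\le1$, $Z(t)=0$ for $|t|\ge2$, and*

$$Z(0)-Z(t)\ge c\min\{t^2,1\},\qquad t\in\mathbb R. \tag{2.4}$$

**Proof** Clearly $|Z|\le\frac12\mathbb E|\xi'-\zeta|\le1$. For $|t|\ge2$ both expectations in (2.1) equal $|t|$.

Let $Z_0$ be the function (2.1) with $\zeta=0$. Among intervals of a given length, the centered one has the largest $q$-mass. Hence for $t>0$,

$$Z_0'(t)=\tfrac12\big(\mathbb P(|\xi+\xi'|<t)-\mathbb P(|\xi|<t)\big)\le0 .$$

Moreover $Z_0''(0)=\int q\,(q-q(0))<0$. So (2.4) holds for $Z_0$.

Put $s(t)=\mathbb E|t-\xi|$. Both $s$ and $s''=2q$ are Lipschitz. The function

$$e(t):=Z(t)-Z_0(t)=\tfrac12\mathbb E\big(s(t)-s(t-\zeta)\big)$$

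therefore satisfies $|e|+|e''|\le C/C_0$. Since $e$ is even, $|e(t)-e(0)|\le(2C/C_0)\min\{t^2,1\}$. Taking $C_0$ large gives (2.4). □

### 2.2 Curved edges

From now on Assumptions A and B hold and $\ell\ge C_0w$. For $p\in\Gamma\setminus\Sigma$ let $n(p)=\nabla\sigma(p)$, the unit normal that points to the brighter side.

By Assumption A(ii), there is $\tau\in(0,1/(4M))$, depending on $d$ and $M$, such that

$$(p,t)\mapsto p+tn(p),\qquad p\in\Gamma\setminus\Sigma,\quad|t|<2\tau r(p), \tag{2.5}$$

is a $C^1$ diffeomorphism onto an open tube, with Jacobian in $[1/2,2]$. The point $p$ is the unique point of $\Gamma$ nearest to $x=p+tn(p)$. Also $\sigma(x)=t$ and $r(p)/2\le r(x)\le2r(p)$. We put

$$\omega(x)=\min\{1,\operatorname{dist}(x,\Gamma)/\ell\}.$$

**Lemma 2.2.** *There are a constant $C_1$ and a locally Lipschitz vector field $z$ on $U=\{r>C_1\ell\}$ such that $z=n$ on $\Gamma\cap U$, and*

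$$|z|\le1-c\,\omega^2\quad\text{in }U, \tag{2.6}$$

$$\big|4\ell\operatorname{div}z-2(K^2f-KAf)\big|\le C\ell/r\quad\text{a.e. in }U. \tag{2.7}$$

**Proof** Let $Z_p$ be the function (2.1) with $\zeta=Y(p)\cdot n(p)/\ell$. It is locally Lipschitz in $p$, and $J_p$ is locally constant. At points $x=p+tn(p)\in U$ of the tube (2.5), define

$$z(x)=\left[\frac{J_p}2Z_p\Big(\frac t\ell\Big)+\Big(1-\frac{J_p}2Z_p(0)\Big)\Big(1-\frac{|t|}{\tau r(p)}\Big)_+\right]n(p).$$

Set $z=0$ elsewhere. Choose $C_1$ so large that $\tau r(p)\ge4\ell$ at all these points, and that the tube contains every point of $U$ within distance $2\ell$ of $\Gamma$. Then $z$ vanishes for $|t|\ge\tau r(p)$, so it is locally Lipschitz on $U$.

The bracket equals $1$ at $t=0$. It is at least $-1/2$ and at most $1-\frac{J_p}2(Z_p(0)-Z_p(t/\ell))$. Hence (2.6) follows from (2.4) and $J_p\ge1/M$.

The divergence of $z$ is the $t$-derivative of the bracket plus the bracket times $\Delta\sigma$. Thus, in the tube,

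$$4\ell\operatorname{div}z=2J_pZ_p'(t/\ell)+O(\ell/r). \tag{2.8}$$

If $\operatorname{dist}(x,\Gamma)>2\ell$, then $K^2f(x)=KAf(x)=f(x)$, and either $Z_p'(t/\ell)=0$ or $x$ lies outside the tube. This gives (2.7) at such points.

Now let $|t|\le2\ell$, and let $f_p(y)=c_p+J_p\mathbf 1_{\{(y-p)\cdot n(p)>0\}}$ be the tangent edge. For $y\in B(p,4\ell)$ we have

$$|\sigma(y)-(y-p)\cdot n(p)|+|Y(y)-Y(p)|\lesssim\ell^2/r(p).$$

Fix a realization of $Y$. For $y\in B(x,\ell)$ it follows that $f(y-Y(y))=f_p(y-Y(p))$, unless $y$ lies in a slab of thickness $C\ell^2/r(p)$. The integral of $k_\ell(x-\cdot)$ over this slab is $O(\ell/r)$. In the same way $K^2f(x)=K^2f_p(x)+O(\ell/r)$. Applying (2.3) to $f_p$ and $Y(p)$, we obtain

$$K^2f(x)-KAf(x)=J_pZ_p'(t/\ell)+O(\ell/r).$$

Together with (2.8), this proves (2.7). □

We also need a Hardy-type inequality. Its right-hand side does not involve the jump across $\Gamma$, because $\omega=0$ there.

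**Lemma 2.3.** *Let $0<\rho\le1$ and $\ell\le\tau\rho/20$. If $G\in BV(\mathbb T)$ vanishes on $\{r<\rho/2\}$, then*

$$\int_{\{\operatorname{dist}(\cdot,\Gamma)\le5\ell\}}|G|+\|KG-G\|_1+\|K^2G-G\|_1\lesssim\frac\ell\rho\|G\|_1+\ell\int\omega\,d|DG| .$$

**Proof** Put $L=\tau\rho/2\ge10\ell$. Consider the normal segments $t\mapsto p\pm tn(p)$, $0<t<L$, with $r(p)>\rho/4$. They lie in the tube (2.5). They cover almost every point with $r\ge\rho/2$ and $\operatorname{dist}(\cdot,\Gamma)\le5\ell$.

On almost every such segment, $G$ is a $BV$ function of $t$. For almost every $t\le5\ell$,

$$|G(t)|\le\frac2L\int_{L/2}^L|G|+|DG|\big((t,L)\big).$$

Integration in $t$ gives

$$\int_0^{5\ell}|G|\le\frac{10\ell}L\int_0^L|G|+\int_{(0,L)}\min\{t,5\ell\}\,d|DG|(t).$$

Integrating over $p$ and using the bounds on the Jacobian, we obtain the estimate for the first term.

The kernels of $K$ and $K^2$ are probability densities supported in $\{|y|\le2\ell\}$. For such $y$,

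$$\int|G(x-y)-G(x)|\,dx\le2\int_{\{\operatorname{dist}(\cdot,\Gamma)\le5\ell\}}|G|+2\ell\,|DG|\big(\{\omega=1\}\big).$$

Here the first term accounts for the points $x$ within distance $3\ell$ of $\Gamma$. The second accounts for the other points, for which the segment from $x$ to $x-y$ stays in $\{\omega=1\}$. Averaging over $y$ completes the proof. □

## 3 Error bound

To treat bounded noise and white noise together, we suppose that

$$\eta=\eta_1+\eta_2,\qquad\|K\eta_1\|_\infty\le\ell,\qquad\|\eta_2\|\le\delta. \tag{3.1}$$

Let $u$ be produced by Algorithm 2.1, and put $v=u-f$.

A direct comparison of $F(u)$ with $F(f)$ is too crude. Total variation shifts the gray levels by about $\ell$ over whole regions, which changes the objective by about $\ell^2$. Moving an edge by $\ell^2$ changes it by only about $\ell^3$. We therefore test optimality only against the part of $v$ that exceeds a threshold. The shift is larger near corners, so we also localize with a weight.

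**Lemma 3.1.** *There are constants $\gamma_0\in(0,1)$ and $M_1\ge1$ with the following property. Let $0<\rho\le1$ and $\ell/\rho\le\gamma\le\gamma_0$. Let $\psi:\mathbb T\to[0,1]$ vanish on $\{r\le\rho/2\}$, and let $\log(\psi+\ell^3)$ have Lipschitz constant at most $\gamma/\ell$. Put*

$$\chi=\psi^2,\qquad m=M_1\gamma,\qquad g=\operatorname{sign}(v)\,(|v|-m)_+,$$

$$H=\int_\Gamma\chi\,d\mathcal H,\qquad\delta_\psi=\|(\psi+\ell^3)\eta_2\|.$$

*Then*

$$\|\chi g\|^2\lesssim\ell^2+\gamma\ell H+\delta_\psi\sqrt{\ell H}+\delta_\psi^2 . \tag{3.2}$$

**Proof** We take $\gamma_0$ so small that the support of $\psi$ lies in $U$, that Lemma 2.3 applies, and that $m\le1/(2M)$. Until $M_1$ is chosen in part (iv), no constant depends on it. Note that $|g|\le1$ and $\ell\le\gamma$. Define

$$I=\int\chi|g|,\qquad Q=\|K(\psi g)\|^2,\qquad X=\int\chi\omega^2\,d|Dg|,\qquad V=\int_{\mathbb T\setminus\Gamma}\chi\,d|Dg|,$$

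$$N=\delta_\psi^2+\ell^3,\qquad R=\gamma I+\ell^3+\ell\sqrt{XV}.$$

All these quantities are finite. The assumption on $\psi$ gives

$$\ell|\nabla\chi|\le2\gamma(\chi+\ell^3),\qquad|\psi(x)-\psi(y)|\lesssim\gamma(\psi(x)+\ell^3)\quad\text{for }|x-y|\le2\ell. \tag{3.3}$$

By the Cauchy–Schwarz inequality, $\int\chi\omega\,d|Dg|\le\sqrt{XV}$. So Lemma 2.3 with $G=\chi g$ yields

$$\int_{\{\operatorname{dist}(\cdot,\Gamma)\le5\ell\}}\chi|g|+\|K(\chi g)-\chi g\|_1+\|K^2(\chi g)-\chi g\|_1\lesssim R. \tag{3.4}$$

**(i) The optimality condition.** Put $\tilde u=u-g$. Its values lie between those of $u$ and $f$, so $u'=(1-\chi)u+\chi\tilde u=u-\chi g$ is feasible. By Step 1 of the algorithm,

$$F(u+\ell^3(u'-u))\ge F(u)-\ell^6.$$

Expand the square, use the convexity of $\mathrm{TV}$ and $\|K(\chi g)\|\le1$, and divide by $\ell^3$. We get

$$2\langle K(Ku-b),\chi g\rangle+4\ell\big(\mathrm{TV}(u)-\mathrm{TV}(u')\big)\le2\ell^3 .$$

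The product rule gives $|Du'|\le(1-\chi)|Du|+\chi|D\tilde u|+|g||\nabla\chi|\,dx$. Also $K(Ku-b)=K^2v+(K^2f-KAf)-K\eta$. Define

$$P=4\ell\int\chi\,d\big(|Du|-|D\tilde u|\big)+2\langle K^2f-KAf,\chi g\rangle .$$

Using (3.3), we obtain

$$2\langle K^2v,\chi g\rangle+P\le2\langle K\eta,\chi g\rangle+C(\gamma I+\ell^3). \tag{3.5}$$

**(ii) The quadratic term and the noise.** By (3.3), $|\psi K^2g-K^2(\psi g)|\lesssim\gamma(\psi+\ell^3)$. Hence

$$\langle K^2g,\chi g\rangle\ge Q-C\gamma(I+\ell^3).$$

We have $|v-g|\le m$ and $(v-g)g=m|g|$. Therefore (3.4) gives

$$\langle K^2(v-g),\chi g\rangle=mI+\langle v-g,K^2(\chi g)-\chi g\rangle\ge mI-CmR .$$

For the noise, $|\langle K\eta_1,\chi g\rangle|\le\gamma I$. Again by (3.3),

$$|K(\chi g)-\psi K(\psi g)|\lesssim\gamma(\psi+\ell^3)K(\psi|g|),\qquad\|K(\psi|g|)\|^2\le I. \tag{3.6}$$

It follows that

$$2|\langle\eta_2,K(\chi g)\rangle|\le2\delta_\psi\sqrt Q+C\gamma\delta_\psi\sqrt I\le Q+C(\gamma I+\delta_\psi^2).$$

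Substituting these four estimates into (3.5), we find

$$Q+2mI+P\le C(\gamma I+N+mR). \tag{3.7}$$

**(iii) Two lower bounds for $P$.** Outside $\Gamma$ the image $f$ is locally constant. There $\tilde u$ and $g$ are locally nondecreasing Lipschitz functions of $u$ with sum $u$. The coarea formula gives

$$|Du|-|D\tilde u|=|Dg|\quad\text{on }\mathbb T\setminus\Gamma. \tag{3.8}$$

On $\Gamma\setminus\Sigma$ we have $Du=[u]\,n\,\mathcal H$, where $[u]$ is the jump of the traces in the direction $n$. The same holds for $\tilde u$ and $g$.

Since $|[\tilde u]|\le1$, (3.8) shows that the integral in $P$ is at least $V-H$. The function $K^2f-KAf$ is bounded by $1$ and vanishes at distance more than $2\ell$ from $\Gamma$. By (3.4),

$$P\ge4\ell(V-H)-CR. \tag{3.9}$$

For the second bound, note that $[\tilde u]\ge J_p-2m\ge0$. Hence $|[u]|-|[\tilde u]|\ge[g]$. Combining this with (3.8), (2.6) and $z=n$ on $\Gamma$, we get the inequality of measures

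$$|Du|-|D\tilde u|\ge z\cdot Dg+c\,\omega^2|Dg|\quad\text{on }U .$$

The field $\chi z$ is Lipschitz with compact support in $U$, so

$$\int\chi z\cdot dDg=-\int\chi g\operatorname{div}z-\int g\,z\cdot\nabla\chi .$$

On the support of $\chi$ we have $\ell/r\le2\gamma$. Now (2.7) and (3.3) give

$$P\ge c\ell X-C(\gamma I+\ell^3). \tag{3.10}$$

**(iv) Conclusion.** From (3.7) and (3.9),

$$\ell V\lesssim\ell H+\gamma I+N+\ell\sqrt{XV}.$$

Young's inequality turns this into $\ell V\lesssim\ell H+\gamma I+N+\ell X$. Consequently,

$$R\lesssim\gamma I+N+\ell X+\ell\sqrt{XH}. \tag{3.11}$$

From (3.7), (3.10) and (3.11),

$$Q+2mI+c\ell X\le C\big(\gamma I+N+m\ell X+m\ell\sqrt{XH}\big).$$

With these values of $c$ and $C$, fix $M_1\ge\max\{1,C\}$. Then decrease $\gamma_0$ so that $CM_1\gamma_0\le c/4$ and $M_1\gamma_0\le1/(2M)$. The terms $C\gamma I$ and $Cm\ell X$ are absorbed on the left, and Young's inequality handles the last term. We obtain

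$$Q+\gamma I+\ell X\lesssim E:=N+\gamma^2\ell H .$$

Thus $R\lesssim E+\sqrt{E\ell H}$ by (3.11).

Finally, $|\chi g-K(\chi g)|\le2$. So (3.4) and (3.6) give

$$\|\chi g\|^2\le2\|K(\chi g)\|^2+4\|\chi g-K(\chi g)\|_1\lesssim Q+\gamma^2I+R\lesssim E+\sqrt{E\ell H}.$$

Since $H\le M$, this implies (3.2). □

We can now prove the main result.

**Theorem 3.2.** *Suppose that Assumptions A and B and condition (3.1) hold. Then every image $u$ produced by Algorithm 2.1 satisfies*

$$\|u-f\|^2\le C\big(\ell^2\log^3(1/\ell)+\delta\sqrt\ell+\delta^2\big).$$

*If $\Sigma$ is empty, the factor $\log^3(1/\ell)$ can be omitted. In particular, (1.4) holds when $\ell=C_0w$ and $\|\eta\|\le\delta$.*

**Proof** Since $|v|\le1$, we may assume that $\ell$ is small.

If $\Sigma$ is empty, then $r\equiv1$. Apply Lemma 3.1 with $\rho=1$, $\psi\equiv1$ and $\gamma=\ell$, and use $|v|\le|g|+M_1\ell$.

In general, put $\Lambda=\log(1/\ell)$. Consider those $\rho\in\{1/2,1/4,\dots\}$ for which $\gamma:=8\Lambda\ell/\rho\le\gamma_0$. There are $O(\Lambda)$ of them. For each one define

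$$\psi(x)=\Big((1+\ell^3)\exp\Big(-\frac\gamma\ell\operatorname{dist}\big(r(x),[\rho,2\rho]\big)\Big)-\ell^3\Big)_+ .$$

This function equals $1$ on the shell $\{\rho\le r\le2\rho\}$. It vanishes outside $\{\rho/2<r<5\rho/2\}$, because $(1+\ell^3)e^{-4\Lambda}<\ell^3$. It satisfies the hypotheses of Lemma 3.1.

By Assumption A(i), $H\lesssim\rho$ and the shell has volume $O(\rho^2)$. Using $|v|\le|g|+M_1\gamma$ and (3.2), we get

$$\int_{\{\rho\le r\le2\rho\}}v^2\lesssim\gamma^2\rho^2+\|\chi g\|^2\lesssim\Lambda^2\ell^2+\delta_\psi\sqrt{\ell\rho}+\delta_\psi^2 .$$

The supports of the weights have bounded overlap, so $\sum_\rho\delta_\psi^2\lesssim\delta^2$. Also $\sum_\rho\rho\le1$. The shells therefore contribute $O(\Lambda^3\ell^2+\delta\sqrt\ell+\delta^2)$ in total. The remaining points satisfy $r\lesssim\Lambda\ell$ and form a set of volume $O(\Lambda^2\ell^2)$. □

## 4 Optimality and comparisons

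In this section $f_0=\mathbf 1_{\{0<x_d<1/2\}}$. All images that we construct are small perturbations of this band, and they satisfy Assumption A with $\Sigma=\emptyset$. The parameters $w$ and $\varepsilon$ are assumed to be sufficiently small.

### 4.1 Comparison with arbitrary methods

**Theorem 4.1.** *For every $w$ there is a convolution $A$ satisfying Assumption B with the following property. For every $\delta\in[0,1]$ and every map $b\mapsto\hat f(b)$, there are an image $f$ satisfying Assumption A and a noise with $\|\eta\|\le\delta$ such that*

$$\|\hat f(Af+\eta)-f\|^2\ge c\,(w^2+\delta\sqrt w+\delta^2).$$

**Proof** Let $A$ average over a centered cube of side $1/N$, where $N=\lceil\sqrt d/w\rceil$. If $\|Af-Af'\|\le\delta$, then $f$ and $f'$ can produce the same data. Any method then has squared error at least $\|f-f'\|^2/4$ on one of them. We exhibit two such pairs.

First let

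$$f_\pm=\mathbf 1_{\{\pm h\sin(2\pi Nx_1)<x_d<1/2\}},\qquad h=c/N^2 .$$

For small $c$ the edges have small slope and curvature, so Assumption A holds. Both images have period $1/N$ in $x_1$, and they are translates of each other in that variable. Hence $Af_+=Af_-$, while $\|f_+-f_-\|^2\gtrsim w^2$.

Next let $f'=\mathbf 1_{\{y<x_d<1/2\}}$ with $y=\frac1{10}\max\{\delta^2,\delta/\sqrt N\}$. Then $\|f_0-f'\|^2=y$ and $\|A(f_0-f')\|^2\le\min\{y,Ny^2\}\le\delta^2$. Taking the better of the two pairs proves the theorem. □

Thus Algorithm 2.1 with $\ell=C_0w$ is optimal up to a constant for smooth edges, and up to a logarithm in general.

### 4.2 Comparison with the true kernel

Let the true blur $A$ be convolution with $k_w=w^{-d}k(\cdot/w)$. It differs from $K$ only in its width.

**Theorem 4.2.** *Let $0<\delta\le\sqrt w$. For every $\beta>0$ there is a noise with $\|\eta\|\le\delta$ such that, for $b=Af_0+\eta$, the problem*

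$$\min_{0\le u\le1}\ \|Au-b\|^2+\beta\,\mathrm{TV}(u) \tag{4.1}$$

*has a minimizer with $\|u-f_0\|^2\ge c\min\{\delta^2/w,\ \delta^{1/2}w^{3/4}\}$.*

**Proof** Let $c_1>0$ be a small constant.

(i) Suppose that $\beta>c_1\delta/\sqrt w$. Take $\eta=0$ and let $u$ be a minimizer. Moving $u$ toward the constant $1/2$ cannot decrease the objective, so

$$\beta\,\mathrm{TV}(u)\le2\langle A(u-f_0),A(\tfrac12-u)\rangle\le\|u-f_0\|.$$

If $\|u-f_0\|\le1/4$, then $u$ is at $L^1$ distance at least $1/4$ from every constant. Poincaré's inequality then gives $\mathrm{TV}(u)\ge c$. In every case $\|u-f_0\|^2\gtrsim\min\{1,\beta^2\}\gtrsim\delta^2/w$.

(ii) Suppose that $\beta\le c_1\delta/\sqrt w$. We construct a minimizer in which one edge is split in two. All functions depend only on $t=x_d$. Put

$$a=c_1\delta^{1/2}w^{3/4}\le w,\qquad\lambda=\frac{2\beta}{1-8w}<\frac12,$$

$$\bar f=\tfrac12\big(\mathbf 1_{(-a,1/2)}+\mathbf 1_{(a,1/2)}\big),\qquad u=\lambda+(1-2\lambda)\bar f .$$

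For $|t|\le1/2$, let $y(t)$ be $(1-4|t|)/(1-8w)$ truncated to $[-1,1]$. Then $|Ay|\le1$, $Ay(\pm a)=1$ and $Ay(1/2)=-1$. Hence $-(Ay)'$ is a subgradient of $\mathrm{TV}$ at $u$.

Set $b=Au-\frac\beta2y'$. Then $2A(Au-b)=\beta(Ay)'$, so $u$ minimizes (4.1). The noise is

$$\eta=(1-2\lambda)A(\bar f-f_0)+\Big(\lambda A(1-2f_0)-\frac\beta2y'\Big).$$

The function $\bar f-f_0$ has a primitive of $L^1$ norm $a^2/2$. The derivative of the marginal of $k_w$ has $L^2$ norm $O(w^{-3/2})$. So the first term has norm $O(a^2w^{-3/2})$. The second term is $O(\beta)$ and vanishes at distance more than $3w$ from the edges, so its norm is $O(\beta\sqrt w)$. Therefore $\|\eta\|\le\delta$ if $c_1$ is small.

Finally $u=1/2$ on $(-a,a)$, so $\|u-f_0\|^2\ge a/2$. □

**Remark 4.1** For $\delta=w^\theta$ with $1/2<\theta<3/2$, this lower bound exceeds the upper bound (1.4) by a power of $1/w$. The minimizer of (4.1) is unique for all but countably many $w$, since the Fourier transform of $k$ is analytic and $A$ is then injective.

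### 4.3 White noise

We now let $\eta=\varepsilon W$, where $W$ is standard Gaussian white noise on $\mathbb T$. Put $L=\log(1/\varepsilon)$. A convolution has order $\alpha$ if the modulus of its Fourier multiplier is bounded above and below by positive multiples of $(1+|\nu|)^{-\alpha}$, $\nu\in\mathbb Z^d$. In part (ii) below, constants may also depend on these bounds and on $\alpha$.

**Theorem 4.3.** *Let $f$ satisfy Assumption A, and let $C_2$ be a sufficiently large constant.*

*(i) Let $A$ be an unknown blur satisfying Assumption B. Algorithm 2.1 with $\ell=\max\{C_0w,\ C_2(\varepsilon^2L)^{1/(d+2)}\}$ gives*

$$\mathbb E\|u-f\|^2\lesssim\ell^2\log^3(1/\ell).$$

*If $\varepsilon^2L\le w^{d+2}$, this is the minimax rate over these images and blurs, up to the logarithm.*

*(ii) Let $A$ be a known convolution of order $\alpha\ge1/2$, and put $\kappa=2/(d+2+2\alpha)$. Algorithm 2.1, applied to $A^{-1}b$ with $\ell=C_2(\varepsilon^2L)^{\kappa/2}$, gives*

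$$\mathbb E\|u-f\|^2\lesssim(\varepsilon^2L)^\kappa L^3 .$$

*Every estimator has mean squared error at least $c(\varepsilon^2/L)^\kappa$ for some image satisfying Assumption A.*

**Proof** In case (ii) the data are $f+\eta_1$ with $\eta_1=\varepsilon A^{-1}W$, so Assumption B holds with $w=0$. In case (i) put $\eta_1=\varepsilon W$ and $\alpha=0$.

In both cases $K\eta_1$ is a smooth stationary Gaussian field with variance $O(\varepsilon^2\ell^{-d-2\alpha})$. Its gradient has variance $O(\varepsilon^2\ell^{-d-2\alpha-2})$. Dudley's entropy bound and Gaussian concentration show that, with probability at least $1-\varepsilon^2$,

$$\|K\eta_1\|_\infty\le C\varepsilon\ell^{-d/2-\alpha}\sqrt L\le\ell .$$

On this event we apply Theorem 3.2 with $\delta=0$, and outside it we use $\|u-f\|\le1$. This proves both upper bounds. The lower bound in (i) follows from the pair $f_\pm$ in Theorem 4.1, whose data have the same distribution.

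For the lower bound in (ii) we use Assouad's lemma [23, Section 2.7] in the following form. Suppose that a family of images is indexed by signs, each of which acts on its own region. Suppose that changing one sign changes $f$ by at least $\Delta$ in squared norm, and changes $Af$ by at most $\varepsilon$ in norm. Then the minimax risk is at least $c\Delta$ times the number of signs.

Write $x=(x',x_d)$, and divide the edge $\{x_d=0\}$ of $f_0$ into $N^{d-1}$ cubes of side $1/N$. Let $j=\lceil\alpha\rceil$. In each cube place $2^j$ disjoint, equally spaced translates in the $x_1$ direction of a smooth bump $\phi\ge0$. The bump has width comparable to $1/N$ and height $h=c/N^2$. Give the translates the signs of the coefficients of the polynomial $\prod_{i=0}^{j-1}(1-t^{2^i})$. Multiply the whole pattern in each cube by a free sign, and displace the edge by the resulting function. Assumption A holds if $c$ is small.

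Changing one free sign changes $f$ by a signed sum $e$ of $2^j$ translates of $G=\mathbf 1_{\{|x_d|<\phi(x')\}}$. Thus $\|e\|^2\gtrsim hN^{1-d}$. The product form of the signs gives

$$|\hat e(\nu)|\lesssim\min\{1,|\nu|/N\}^j\,|\hat G(\nu)|.$$

Parseval's identity in $x'$ gives $\sum_{\nu'}|\hat G(\nu',\nu_d)|^2\lesssim N^{1-d}\min\{h^2,\nu_d^{-2}\}$. Since $j\ge\alpha\ge1/2$,

$$\|Ae\|^2\lesssim N^{1-d}\sum_{\nu_d\in\mathbb Z}(N+|\nu_d|)^{-2\alpha}\min\{h^2,\nu_d^{-2}\}\lesssim N^{-(d+2+2\alpha)}\log N .$$

This is at most $\varepsilon^2$ when $N$ is a large multiple of $(L/\varepsilon^2)^{\kappa/2}$. Assouad's lemma bounds the risk from below by $ch\gtrsim(\varepsilon^2/L)^\kappa$. □

## 5 Conclusions

Total variation deblurring with a kernel that is too wide restores piecewise constant images, including their corners and junctions, from an unknown symmetric blur. For $L^2$-bounded noise, its worst-case error is optimal up to a logarithm, and its only input besides the data is a bound on the radius of the blur. The mismatch between the two kernels acts as a concave regularization term that holds the edges in place while the objective stays convex.

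Our results concern the continuous model. The constants have not been optimized, and we report no numerical experiments. Optimality is not claimed for images with smooth shading, for asymmetric blurs, or for white noise outside the regimes of Theorem 4.3.
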